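# ONE ORACLE CALL PER WEIGHT: A CUBIC CRITERION FOR THE BILEVEL BUNDLE METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solodov's bundle method minimizes a convex function $f_1$ over the minimizers of a convex function $f_2$. It works with $\sigma f_1+f_2$ and lowers the weight $\sigma$ after each serious step, the weights being nonsummable. We ask what happens if the weight is lowered after every oracle call, null steps included. Suppose that the solution set is nonempty and bounded, and that $f_1$ is bounded below and has subgradients of at most linear growth. Let the weights $\sigma_\ell$ decrease to zero. For the two-cut bundle with a constant proximal parameter, in any dimension $n\ge3$, we prove that the iterates approach the solution set on all such problems if and only if $\sum\sigma_\ell^3=+\infty$. This condition is sufficient for every bundle management rule that retains the aggregate and the newest cut. In infinite-dimensional Hilbert space it is necessary even with unlimited memory. If $f_2$ is a maximum of $M$ smooth convex functions on $\mathbb R^n$, the oracle returns gradients of active pieces, and the last $M$ cuts are retained, then $\sum\sigma_\ell=+\infty$ suffices.

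**Key words.** bilevel optimization, bundle methods, null steps, aggregation, slow control, penalty methods

**AMS subject classifications.** 90C25, 90C30, 65K05

## 1. Introduction

We study the problem

$$\text{minimize } f_1(x)\quad\text{subject to}\quad x\in S_2=\arg\min\{f_2(x)\mid x\in\mathbb R^n\},\tag{1.1}$$

where $f_1,f_2:\mathbb R^n\to\mathbb R$ are convex and are known through an oracle returning values and subgradients. When $f_2$ is a penalty function, (1.1) is a convex program on which no constraint qualification is imposed.

Solodov [16] solves (1.1) by applying a proximal bundle method to

$$F_\sigma=\sigma f_1+f_2,\qquad\sigma>0,$$

and lowering $\sigma$ as soon as one serious step has been made. The weights must tend to zero and obey the slow control condition

$$\sum_k\sigma_k=+\infty.\tag{1.2}$$

This realizes, for nonsmooth data, a suggestion of Cominetti and Courdurier [3] that one descent iteration per weight should be enough.

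A serious step, however, comes at the end of an inner loop of null steps, whose length is not known in advance and during which the weight is frozen. Nothing in the data structure of [16] forces this wait. The linearizations of $f_1$ and $f_2$ are stored and aggregated separately, so the bundle can be reweighted at any moment. This suggests the following question. *Can the weight be lowered after every oracle call, and if so, what takes the place of* (1.2)?

We show that it can, and that the condition becomes

$$\sum_\ell\sigma_\ell^3=+\infty,\tag{1.3}$$

where $\ell$ counts oracle calls and the weights decrease to zero. The results are as follows.

- Condition (1.3) is sufficient for any standard bundle management. We use the assumptions of [16] and one mild condition that keeps the trial points bounded (Theorem 3.3).
- For the two-cut bundle with a constant proximal parameter, (1.3) is necessary already in $\mathbb R^3$. For every weight sequence violating it and every descent parameter, there is a problem on which the iterates converge to a feasible nonoptimal point (Theorem 4.2).
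- In infinite-dimensional Hilbert space, (1.3) is necessary however many cuts are stored (Theorem 4.4).
- If $f_2$ is a maximum of $M$ smooth convex functions, the oracle returns gradients of active pieces, and the last $M$ cuts are kept, then (1.2) suffices (Theorem 3.3). No smoothness of $f_1$ is needed.

Thus, for the two-cut method, the schedule $\sigma_\ell=\sigma_1\ell^{-r}$ is safe exactly when $0<r\le1/3$. The harmonic schedule used in the experiments of [16] cannot be transferred from serious steps to oracle calls. In our three-dimensional example, $f_2$ is a maximum of four smooth functions. With the harmonic schedule, a bundle of five cuts therefore solves a problem on which a bundle of two cuts converges to a wrong point. In [16], by contrast, convergence does not depend on the size of the bundle.

The exponent has a simple explanation. Near $S_2$, a serious step advances by about $\sigma$ and predicts a decrease of about $\sigma^2$. Building a model that accurate may take $\sigma^{-2}$ null steps. Two difficulties stand between this count and a proof. For sufficiency, the function changes during the null steps, and the predicted decrease is no longer monotone along them. For necessity, the aggregate cut survives serious steps, so the cost of an accurate model might be paid only once. We must find one function, in a fixed dimension, on which this cost recurs forever.

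We now turn to earlier work. Condition (1.2) appears in Cabot's analysis of the proximal point method [2]. Slowly vanishing weights also drive the gradient and proximal gradient methods of [17, 10, 1], which need smoothness or exact proximal maps. The subgradient methods of [7, 8] handle nonsmooth data with vanishing stepsizes and have no descent test. The method of [18] has near-optimal complexity, but uses two loops and a prescribed accuracy. We know of no earlier criterion for a bilevel bundle method whose weight changes at every null step.

For a single objective, Kiwiel [9] proved that the proximal bundle method needs $O(\varepsilon^{-3})$ iterations; see also [6, 5]. Liao and Zheng [12] obtain the exponent $(3-\nu)/(1+\nu)$ for $\nu$-Hölder gradients, and the same exponent appears in Theorem 3.3. These are upper bounds for a fixed function, and they imply neither direction of our criterion. The use of the pigeonhole principle to exploit unknown smooth pieces is taken from Zhang and Sra [19]; Lin and Zhang [13] study proximal bundle methods in that setting. Our construction also shows that the order $\varepsilon^{-3}$ is attained by the two-cut method in dimension three.

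As for notation, $S_1$ is the solution set of (1.1), $f_1^*$ is its optimal value, and $\operatorname{dist}(x,S)$ is the Euclidean distance from $x$ to $S$. The letters $c$ and $C$ denote positive constants that do not depend on the iteration and may change from line to line.

## 2. The algorithm

A *cut* is a pair $a=(a_1,a_2)$ of affine functions with $a_1\le f_1$ and $a_2\le f_2$. For every $\sigma>0$, the function $a[\sigma]=\sigma a_1+a_2$ is then a minorant of $F_\sigma$. An oracle call at $y^\ell$ returns the cut $c^\ell$ with components

$$c_i^\ell(y)=f_i(y^\ell)+\langle g_i^\ell,y-y^\ell\rangle,\qquad g_i^\ell\in\partial f_i(y^\ell),\quad i=1,2.$$

**ALGORITHM 2.1** (one oracle call per weight).

**Step 0.** Choose $m\in(0,1)$ and $x^1=y^0$. Set $\mathcal B_1=\{c^0\}$ and $\ell=1$.

**Step 1.** Take $\sigma_\ell>0$ and $\mu_\ell>0$. Let $\Psi_\ell=\max_{a\in\mathcal B_\ell}a[\sigma_\ell]$, and compute

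$$y^\ell=\arg\min_y\Big\{\Psi_\ell(y)+\frac{\mu_\ell}2\|y-x^\ell\|^2\Big\},\qquad\hat g^\ell=\mu_\ell(x^\ell-y^\ell).$$

The multipliers of this quadratic program define the *aggregate cut* $\hat a^\ell\in\operatorname{conv}\mathcal B_\ell$, which satisfies $\hat a^\ell[\sigma_\ell](y)=\Psi_\ell(y^\ell)+\langle\hat g^\ell,y-y^\ell\rangle$. Set

$$\hat\varepsilon_\ell=F_{\sigma_\ell}(x^\ell)-\hat a^\ell[\sigma_\ell](x^\ell),\qquad\delta_\ell=\hat\varepsilon_\ell+\frac{\|\hat g^\ell\|^2}{2\mu_\ell}.$$

**Step 2.** Call the oracle at $y^\ell$. If

$$F_{\sigma_\ell}(y^\ell)\le F_{\sigma_\ell}(x^\ell)-m\delta_\ell,\tag{2.1}$$

set $x^{\ell+1}=y^\ell$ (serious step). Otherwise set $x^{\ell+1}=x^\ell$ (null step).

**Step 3.** Choose a finite set $\mathcal B_{\ell+1}\subset\operatorname{conv}\{c^0,\dots,c^\ell\}$ with $c^\ell\in\mathcal B_{\ell+1}$ and $\hat a^\ell\in\operatorname{conv}\mathcal B_{\ell+1}$. Increase $\ell$ by one and go to Step 1.

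The subproblem and the descent test are those of [16], and Step 3 expresses the usual requirements on the model [4]. The safeguard of [16], which detects that the center nearly minimizes the current $F_\sigma$, is no longer needed. The *two-cut bundle* is the choice $\mathcal B_{\ell+1}=\{\hat a^\ell,c^\ell\}$. It corresponds to $|\mathcal B|_{max}=2$ in [16].

Let $\mathcal D$ be the set of indices of serious steps. Throughout the paper we assume that

$$\sigma_{\ell+1}\le\sigma_\ell,\quad\sigma_\ell\to0,\qquad0<\hat\mu\le\mu_\ell\le\bar\mu,\qquad\mu_{\ell+1}\ge\mu_\ell\ \text{ for }\ell\notin\mathcal D.\tag{2.2}$$

A single cut $a$ would produce the predicted decrease and the trial point

$$\Delta(a;x,\sigma,\mu)=F_\sigma(x)-a[\sigma](x)+\frac{\|\nabla a[\sigma]\|^2}{2\mu},\qquad Y(a;x,\sigma,\mu)=x-\frac{\nabla a[\sigma]}\mu.$$

At $(\hat a^\ell;x^\ell,\sigma_\ell,\mu_\ell)$ these are $\delta_\ell$ and $y^\ell$. Note that $\delta_\ell=F_{\sigma_\ell}(x^\ell)-\Psi_\ell(y^\ell)-\frac{\mu_\ell}2\|y^\ell-x^\ell\|^2$. For $a\in\operatorname{conv}\mathcal B_\ell$ we have $a[\sigma_\ell]\le\Psi_\ell$, and completing the square gives

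$$\delta_\ell\le\Delta(a;x^\ell,\sigma_\ell,\mu_\ell)-\frac{\mu_\ell}2\|y^\ell-Y(a;x^\ell,\sigma_\ell,\mu_\ell)\|^2.\tag{2.3}$$

The error $F_\sigma(x)-a[\sigma](x)$ is nonnegative and nondecreasing in $\sigma$. By the triangle inequality in $\mathbb R^2$, it follows that

$$\sqrt{\Delta(a;x,\sigma',\mu)}\le\sqrt{\Delta(a;x,\sigma,\mu)}+(\sigma-\sigma')\frac{\|\nabla a_1\|}{\sqrt{2\mu}},\qquad0<\sigma'\le\sigma.\tag{2.4}$$

For a fixed objective, $\delta_\ell$ decreases along null steps and controls the displacement of the trial point; see, e.g., [12, Lemma 2]. The next lemma supplies a substitute when the weight moves.

**LEMMA 2.1.** *Let $L>0$ satisfy $\|\nabla\hat a_1^\ell\|\le L$. Put $K=L/\sqrt{2\hat\mu}$, $\Gamma=\sqrt{2+\bar\mu/\hat\mu}$, and $e_j=\sqrt{\delta_j}+2K\sigma_j$.*

(i) *If $\ell\notin\mathcal D$, then $\|y^{\ell+1}-y^\ell\|^2\le(6/\hat\mu)(e_\ell^2-e_{\ell+1}^2)$.*

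(ii) *If $\ell\in\mathcal D$, then $e_{\ell+1}\le\Gamma e_\ell$.*

*Proof.* (i) Let $(\Delta_0,Y_0)=(\delta_\ell,y^\ell)$ and $(\Delta_3,Y_3)=(\delta_{\ell+1},y^{\ell+1})$. Let $(\Delta_1,Y_1)$ and $(\Delta_2,Y_2)$ be the values of $(\Delta,Y)$ at $(\hat a^\ell;x^\ell,\sigma_\ell,\mu_{\ell+1})$ and $(\hat a^\ell;x^\ell,\sigma_{\ell+1},\mu_{\ell+1})$, respectively. Put $E_i=\sqrt{\Delta_i}+2K\sigma_\ell$ for $i=0,1$, and $E_i=\sqrt{\Delta_i}+2K\sigma_{\ell+1}$ for $i=2,3$. We claim that

$$\|Y_{i+1}-Y_i\|^2\le\frac2{\hat\mu}(E_i^2-E_{i+1}^2),\qquad i=0,1,2.$$

For $i=0$, the inequality $\mu_{\ell+1}\ge\mu_\ell$ gives

$$\|Y_1-Y_0\|^2=\|\hat g^\ell\|^2(\mu_\ell^{-1}-\mu_{\ell+1}^{-1})^2\le\frac2{\hat\mu}(\Delta_0-\Delta_1).$$

For $i=2$, (2.3) gives $\|Y_3-Y_2\|^2\le(2/\hat\mu)(\Delta_2-\Delta_3)$. In both cases $0\le\Delta_i-\Delta_{i+1}\le E_i^2-E_{i+1}^2$. For $i=1$, (2.4) gives $E_1-E_2\ge K(\sigma_\ell-\sigma_{\ell+1})$, while $\|Y_2-Y_1\|^2\le(2/\hat\mu)K^2(\sigma_\ell-\sigma_{\ell+1})^2$. This proves the claim, and (i) follows by the Cauchy–Schwarz inequality.

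(ii) Since $F_{\sigma_\ell}(y^\ell)\le F_{\sigma_\ell}(x^\ell)$,

$$\Delta(\hat a^\ell;y^\ell,\sigma_\ell,\mu_{\ell+1})\le\hat\varepsilon_\ell+\frac{\|\hat g^\ell\|^2}{\mu_\ell}+\frac{\|\hat g^\ell\|^2}{2\mu_{\ell+1}}\le\Gamma^2\delta_\ell.$$

By (2.3) and (2.4), $\sqrt{\delta_{\ell+1}}\le\Gamma\sqrt{\delta_\ell}+K(\sigma_\ell-\sigma_{\ell+1})$, which implies (ii). ∎

## 3. Convergence analysis

We use two assumptions.

**(A1)** The function $f_1$ is bounded below, and $S_1$ is nonempty and bounded.

**(A2)** Either $\|g\|\le C(1+\|x\|)$ for all $x$ and all $g\in\partial f_1(x)$, or every $\mathcal B_\ell$ contains an oracle cut computed at $x^\ell$.

Assumption (A1) is that of [16]. Assumption (A2) serves only to bound the trial points. Its first alternative covers Lipschitz functions and finite maxima of convex quadratics. The second can always be arranged by storing one more cut.

Adding constants to the data does not affect the method, so in this section we take $\inf f_1=\min f_2=0$. The argument for the centers in the next proposition follows [16].

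**PROPOSITION 3.1.** *Under* (2.2), (A1), *and* (A2), *we have $\sum_{\ell\in\mathcal D}\delta_\ell<+\infty$, and the sequences $\{x^\ell\}$, $\{y^\ell\}$, and $\{\delta_\ell\}$ are bounded.*

*Proof.* The nonnegative sequence $F_{\sigma_\ell}(x^\ell)$ is nonincreasing, and it drops by at least $m\delta_\ell$ when $\ell\in\mathcal D$. Hence $\sum_{\mathcal D}\delta_\ell<+\infty$, and $\{f_2(x^\ell)\}$ is bounded.

For $\bar x\in S_1$, the inequality $\hat a^\ell[\sigma_\ell](\bar x)\le F_{\sigma_\ell}(\bar x)$ reads

$$\sigma_\ell(f_1(x^\ell)-f_1^*)+f_2(x^\ell)\le\hat\varepsilon_\ell+\langle\hat g^\ell,x^\ell-\bar x\rangle.\tag{3.1}$$

Put $r_\ell=\operatorname{dist}(x^\ell,S_1)$, and let $\bar x$ be the projection of $x^\ell$ onto $S_1$. Expanding $\|x^\ell-\hat g^\ell/\mu_\ell-\bar x\|^2$ and using (3.1), we get

$$r_{\ell+1}^2\le r_\ell^2+\frac2{\mu_\ell}\big(\delta_\ell-\sigma_\ell(f_1(x^\ell)-f_1^*)\big),\qquad\ell\in\mathcal D.\tag{3.2}$$

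Moreover, $\|y^\ell-x^\ell\|^2\le2\delta_\ell/\hat\mu$ for all $\ell$. With $\tau_j=(2/\hat\mu)\sum_{i\in\mathcal D,\,i\ge j}\delta_i$, we obtain for $j<\ell$ that

$$r_\ell\le r_j+2\sqrt{\tau_j}\qquad\text{if }f_1(x^i)\ge f_1^*\text{ for all }j<i<\ell.\tag{3.3}$$

The convex function $\max\{f_1-f_1^*,f_2\}$ has the nonempty bounded level set $S_1$, so all its level sets are bounded [15, Corollary 8.7.1]. The points $x^j$ with $f_1(x^j)<f_1^*$ lie in one such set. Apply (3.3) with the last such $j<\ell$, or with $j=1$ if there is none. This shows that $\{x^\ell\}$ is bounded.

By (2.3), there is now a constant $C_0\ge1$ such that $\sqrt{\delta_\ell}\le C_0$ whenever $\mathcal B_\ell$ contains an oracle cut at $x^\ell$. This covers the second alternative in (A2). It also covers $\ell=1$ and every iteration following a serious step.

Under the first alternative, let $R_\ell=\max\{C_0,\sqrt{\delta_1},\dots,\sqrt{\delta_\ell}\}$. Then $\|y^j\|\le CR_\ell$ for $j\le\ell$, so $\|\nabla\hat a_1^\ell\|\le CR_\ell$. At a null step, (2.2)–(2.4) give $\sqrt{\delta_{\ell+1}}\le\sqrt{\delta_\ell}+CR_\ell(\sigma_\ell-\sigma_{\ell+1})$. Thus, for every $\ell$,

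$$R_{\ell+1}\le R_\ell\big(1+C(\sigma_\ell-\sigma_{\ell+1})\big),$$

and $R_\ell\le R_1\exp(C\sigma_1)$. So $\{\delta_\ell\}$ is bounded, and hence so is $\{y^\ell\}$. ∎

To treat general and structured problems together, we introduce a condition depending on an integer $M\ge1$ and a number $\nu\in[0,1]$.

**(A3)** We have $f_2=\max\{\phi_1,\dots,\phi_M\}$, where each $\phi_k$ is convex and, on every bounded set, satisfies $\|g-g'\|\le C\|y-y'\|^\nu$ for $y\ne y'$, $g\in\partial\phi_k(y)$, and $g'\in\partial\phi_k(y')$. The oracle returns a subgradient of an active $\phi_k$. The bundle $\mathcal B_\ell$ contains $c^{\ell-1},\dots,c^{\ell-M}$ whenever $\ell\ge M$.

With $M=1$ and $\nu=0$, this condition always holds.

**PROPOSITION 3.2.** *Under* (2.2), (A1), *and* (A2), *we have $f_2(x^\ell)\to\min f_2$. If, in addition,* (A3) *holds and*

$$\sum_\ell\sigma_\ell^\kappa=+\infty,\qquad\kappa=\frac{3-\nu}{1+\nu},\tag{3.4}$$

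*then $\liminf f_1(x^\ell)\le f_1^*$.*

*Proof.* Let $L>0$ be a Lipschitz constant of $f_1$ and $f_2$ on an open ball containing all the points $y^\ell$. Lemma 2.1 applies with this $L$ at every iteration, and $\{e_\ell\}$ is bounded. If $j\notin\mathcal D$ and $c^i\in\mathcal B_j$, the failure of (2.1) gives

$$(1-m)\delta_j\le F_{\sigma_j}(y^j)-\Psi_j(y^j)\le F_{\sigma_j}(y^j)-c^i[\sigma_j](y^j).\tag{3.5}$$

We first note that $\liminf\delta_\ell=0$. If $\mathcal D$ is infinite, this follows from Proposition 3.1. If $\mathcal D$ is finite, Lemma 2.1(i) gives $y^j-y^{j-1}\to0$, and we use (3.5) with $i=j-1$. By (3.1), the nonincreasing sequence $F_{\sigma_\ell}(x^\ell)$ therefore tends to zero. Hence $f_2(x^\ell)\to0$.

For the second assertion, suppose that $f_1(x^\ell)\ge f_1^*+\theta$ for some $\theta>0$ and all $\ell\ge\ell_0$. Summing (3.2) gives

$$\sum_{\ell\in\mathcal D}\sigma_\ell<+\infty.\tag{3.6}$$

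By (3.1) and Proposition 3.1, $\theta\sigma_\ell\le C\sqrt{\delta_\ell}$. Consequently,

$$2K\sigma_\ell\le e_\ell\le C\sqrt{\delta_\ell},\qquad\ell\ge\ell_0.\tag{3.7}$$

Put $\ell_k=\ell_0+k(M+1)$, $\bar\sigma_k=\sigma_{\ell_k}$, and $\bar e_k=e_{\ell_k}$. Let $\mathcal N$ be the set of those $k$ for which the block $\ell_k,\dots,\ell_k+M$ consists of null steps. For $k\notin\mathcal N$, Lemma 2.1 gives

$$\ln(\bar e_{k+1}/\bar e_k)\le(M+1)\ln\Gamma.\tag{3.8}$$

Let $k\in\mathcal N$. The oracle uses the same piece of $f_2$ at two indices $i<j$ of the block, and $c^i\in\mathcal B_j$. With $\zeta=\|y^j-y^i\|$, inequality (3.5) gives $(1-m)\delta_j\le2L\sigma_j\zeta+C\zeta^{1+\nu}$. By (3.7),

$$c\,e_j^2\le e_j\zeta+\zeta^{1+\nu}.$$

Since $\{e_j\}$ is bounded and $4/(1+\nu)=\kappa+1\ge2$, this implies $\zeta^2\ge c\,e_j^{\kappa+1}$. On the other hand, Lemma 2.1(i) yields $\zeta^2\le(6M/\hat\mu)(e_i^2-e_j^2)$. Therefore $(e_i/e_j)^2\ge1+c\,\sigma_j^{\kappa-1}$. As $e_\ell$ is nonincreasing from $\ell_k$ to $\ell_{k+1}$, we conclude that

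$$\ln(\bar e_{k+1}/\bar e_k)\le-c\,\bar\sigma_{k+1}^{\kappa-1},\qquad k\in\mathcal N.\tag{3.9}$$

Consider the potential

$$V_k=\bar\sigma_k\Big(1+\ln\frac{\bar e_k}{2K\bar\sigma_k}\Big)>0.$$

The function $\sigma\mapsto\sigma\big(1+\ln(\bar e_k/(2K\sigma))\big)$ is nondecreasing on $(0,\bar\sigma_k]$. Hence

$$V_{k+1}\le V_k+\bar\sigma_{k+1}\ln(\bar e_{k+1}/\bar e_k).$$

Summing and using (3.8) and (3.9), we obtain

$$c\sum_{k\in\mathcal N}\bar\sigma_{k+1}^\kappa\le V_0+(M+1)\ln\Gamma\sum_{k\notin\mathcal N}\bar\sigma_{k+1}.$$

Each block with $k\notin\mathcal N$ contains a serious step whose weight is at least $\bar\sigma_{k+1}$. So the last sum is finite by (3.6). Since $\kappa\ge1$, it follows that $\sum_k\bar\sigma_k^\kappa<+\infty$. By monotonicity of the weights, this contradicts (3.4). ∎

**THEOREM 3.3.** *Assume* (2.2), (A1), *and* (A2). *If $\sum\sigma_\ell^3=+\infty$, then $\operatorname{dist}(x^\ell,S_1)\to0$. More generally, this conclusion holds under* (A3) *and* (3.4). *In particular, $\sum\sigma_\ell=+\infty$ suffices when* (A3) *holds with $\nu=1$.*

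*Proof.* The first assertion is the case $M=1$, $\nu=0$ of the second. By Proposition 3.2, there is an infinite index set $J$ along which $\limsup f_1(x^j)\le f_1^*$. We may add to $J$ all indices with $f_1(x^j)<f_1^*$. The sequence $\{x^j\}$ is bounded and its accumulation points lie in $S_2$, so $r_j\to0$ along $J$.

For large $\ell$, let $j(\ell)$ be the largest element of $J$ smaller than $\ell$. Then $j(\ell)\to\infty$, and (3.3) gives $r_\ell\le r_{j(\ell)}+2\sqrt{\tau_{j(\ell)}}\to0$. ∎

The condition for $\nu=1$ cannot be weakened. If $\sum\sigma_\ell<+\infty$, take $f_2=0$ and $f_1(u)=|u-U|$ on $\mathbb R$, with $U>1+\hat\mu^{-1}\sum\sigma_\ell$. Started at zero, the method never comes within distance one of $U$.

## 4. Counterexamples

We now show that (1.3) cannot be weakened either. For a given weight sequence, let $T_i$ be the number of indices $\ell$ with $\sigma_\ell>2^{-i}\sigma_1$. Exchanging the order of summation gives

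$$\sum_{i\ge1}8^{-i}T_i\le\frac87\sum_\ell(\sigma_\ell/\sigma_1)^3.\tag{4.1}$$

The main example has three variables $(z,w,u)$. The method has to travel along $u$. The coordinate $z$ zigzags across a kink, and as a result each new cut improves the aggregate very little. The coordinate $w$ bounces between the walls of a narrow parabolic valley. Each bounce spoils the aggregate by a fixed proportion, and the loss must be repaired through the slow zigzag.

Fix $m\in(0,1)$ and a small $t>0$. Let $s:\mathbb R\to[0,t]$ be nonincreasing and $t^4$-Lipschitz, and let $\psi'=-s$, so that $\psi$ is convex. Choose $u_1$ with $s(u_1)>0$. Write $x^\ell=(z_\ell,w_\ell,u_\ell)$ and $y^\ell=(\tilde z_\ell,\tilde w_\ell,\tilde u_\ell)$, and set

$$s_\ell=s(u_\ell),\quad\eta_\ell=\frac{2-m}{4m}s_\ell^2,\quad W_\ell=\sqrt{t\eta_\ell},\quad\alpha=\sqrt{3/5},\quad q_*=\tfrac23\alpha W_1.$$

For $\gamma\ge0$, consider the data

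$$\begin{gathered}f_1=-\gamma u,\qquad f_2=h(z,w)+\psi(u),\qquad x^1=(2\eta_1,\alpha W_1,u_1),\\ h(z,w)=\max\{|z|,\ w^2/t,\ 4z+5q_*w-5\eta_1\}.\end{gathered}\tag{4.2}$$

The last piece of $h$ serves only to start the oscillation.

**PROPOSITION 4.1.** *There are $t\in(0,10^{-4}]$ and $C_*>0$, depending only on $m$, with the following property. Apply Algorithm* 2.1 *to* (4.2) *with the two-cut bundle and $\mu_\ell\equiv1$. Suppose that $\gamma\sigma_\ell\le ts_\ell$ for all $\ell\le N$. Then, for $1\le i\le j\le N$,*

$$0\le\tilde u_j-u_j\le2s_j,\qquad\#(\mathcal D\cap[i,j])\le C_*\big(1+(j-i)s_i^2\big).$$

*Proof.* We use an auxiliary number $\rho\in(0,0.01]$. The constants in $O(\cdot)$ depend only on $m$. We first choose $\rho$ small, and then choose $t$ small in terms of $\rho$ and $m$. Note that $\eta_j=O(t^2)$.

The first component of every cut is $f_1$ itself. The second component of $\hat a^j$ has the form

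$$p_jz+q_jw-b_j+\pi_j(u).$$

Here $p_jz+q_jw-b_j$ is a convex combination of linearizations of $h$ at earlier trial points, and $\pi_j$ is the same combination of tangents to $\psi$. Put $\beta_j=b_j/\eta_j$. We have

$$\tilde z_j=z_j-p_j,\qquad\tilde w_j=w_j-q_j,\qquad\tilde u_j=u_j-\pi_j'+\gamma\sigma_j.$$

Let $d=c_2^j-\hat a_2^j$ and $Y=Y(\hat a^j;x^{j+1},\sigma_{j+1},1)$. Then

$$\hat a^{j+1}=(1-\lambda_j)\hat a^j+\lambda_jc^j,\qquad y^{j+1}=Y-\lambda_j\nabla d,\qquad\lambda_j=\frac{d(Y)}{\|\nabla d\|^2},\tag{4.3}$$

provided that this $\lambda_j$ lies in $(0,1)$. Indeed, both cuts are then active at $Y-\lambda_j\nabla d$, and the optimality conditions hold there.

*Step 1: A planar map and the induction hypothesis.* Let $\chi(\xi)=(\xi^2-1)/(2\xi)$ and

$$\Phi(\omega,v)=\big(3v-\omega,\ 3v-\omega-\chi(4v-\omega)\big).$$

Since $\chi(5\alpha/3)=\alpha/3$ and $\chi'(5\alpha/3)=4/5$, the point $(\alpha,2\alpha/3)$ is fixed by $\Phi$. The Jacobian there is

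$$\begin{pmatrix}-1&3\\-1/5&-1/5\end{pmatrix}.$$

Its trace is $-6/5$ and its determinant is $4/5$, so its eigenvalues are complex with modulus $\sqrt{4/5}<1$. In a suitable norm, every sufficiently small closed ball $\mathcal U$ about the fixed point therefore satisfies $\Phi(\mathcal U)\subset\operatorname{int}\mathcal U$. We fix one on which

$$|\omega-kv|\le0.8\quad(k=0,1,2,3),\qquad1.28\le4v-\omega\le1.30.\tag{4.4}$$

Call an iteration $j\ge2$ *inner* if $|\tilde w_j|\le0.85W_j$, and *outer* if $1.25W_j\le|\tilde w_j|\le1.35W_j$. A *round* is a string of inner iterations that ends with its third serious step, followed by one outer iteration which is a null step. We prove the following statements by induction on $\ell=2,\dots,N$.

(a) $0\le\tilde u_j-u_j\le2s_j$ for $1\le j\le\ell$.

(b) $|\beta_j-1|\le\rho$ for $2\le j\le\ell$.

(c) $\big||\tilde z_j|-b_j\big|\le\sqrt t\,\eta_j$ for $2\le j\le\ell$.

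(d) The iterations $2,\dots,\ell$ form consecutive rounds, the last possibly incomplete. At the first iteration $i$ of each round, one of the points $\pm(w_i,q_i)/W_i$ belongs to $\mathcal U$.

(e) $\lambda_j\ge t/4$ for every outer $j<\ell$.

By (a), a serious step multiplies $s_j$ by a factor in $[1-2t^4,1]$. A null step leaves it unchanged.

*Step 2: The variable $u$.* Let $j\le N$. Suppose that (a) and (d) hold for the iterations before $j$, and that $\lambda_i\ge t/4$ for all outer $i<j$. Say that a tangent entering $\pi_j$ has *age* $k$ if $k$ serious steps have been made since it was computed. Its point of tangency is then within $2(k+1)\exp(4t^4k)s_j$ of $u_j$.

At least $(k-3)/3$ outer iterations separate those $k$ serious steps, and each multiplies the coefficients of older tangents by at most $1-t/4$. So the coefficients of the tangents of age $k$ add up to at most $2\exp(-tk/12)$. The weighted mean square distance from the points of tangency to $u_j$ is thus at most

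$$8s_j^2\sum_{k\ge0}(k+1)^2\exp\big((8t^4-t/12)k\big)=O(t^{-3})s_j^2.$$

Since $\psi'$ is $t^4$-Lipschitz, we obtain

$$\pi_j'=-s_j(1+O(t)),\qquad\psi(u)-\pi_j(u)=O(t\eta_j)\quad\text{for }|u-u_j|\le4s_j.$$

This has three consequences.

- We have $\tilde u_j-u_j=s_j(1+O(t))$, so (a) holds at $j$.
- In (4.3), the variable $u$ contributes $O(t\eta_j)$ to both $d(Y)$ and $\|\nabla d\|^2$.
- The variable $u$ contributes $s_j^2(1+O(t))$ to $F_{\sigma_j}(x^j)-F_{\sigma_j}(y^j)$, and $\frac12s_j^2(1+O(t))$ to $\delta_j$.

*Step 3: The descent test.* Suppose in addition that $j\ge2$ is inner or outer, and that (b) and (c) hold up to $j$. The center is $x^1$ or an earlier inner trial point, so $|z_j|\le2\eta_j$ and $|w_j|\le W_j$. Also $0.98\eta_j\le|\tilde z_j|\le1.02\eta_j$. Hence $p_j=O(\eta_j)$ and $q_j=O(W_j)$. In particular, $p_jz+q_jw=O(t\eta_j)$ whenever $z=O(\eta_j)$ and $w=O(W_j)$.

The last piece of $h$ at $y^j$ is at most $4.08\eta_j-5\eta_1+O(t\eta_1)<0$. Thus the only active piece is $|z|$ at an inner iteration and $w^2/t$ at an outer one. Since $(1-m/2)s_j^2=2m\eta_j$, the test (2.1) takes the form

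$$h(\tilde z_j,\tilde w_j)\le(1-m)h(z_j,w_j)-mb_j+2m\eta_j+O(t\eta_j).\tag{4.5}$$

*Step 4: The start.* At $x^1$ only the last piece of $h$ is active, with value $(3+O(t))\eta_1$. Hence $\tilde z_1=2\eta_1-4$ and $\tilde w_1=O(W_1)$. At $y^1$ only the piece $-z$ is active. Its value is close to $4$, so the first step is null.

In (4.3) we have $d(Y)=20-5\eta_1+O(t\eta_1)$ and $\|\nabla d\|^2=25+O(t\eta_1)$. Therefore $\lambda_1=(4-\eta_1)/5+O(t\eta_1)$, and

$$p_2=\eta_1(1+O(t)),\qquad q_2=q_*(1+O(t)),\qquad b_2=\eta_1(1+O(t)).$$

It follows that $\tilde z_2=\eta_1(1+O(t))$ and $\tilde w_2=(\alpha/3+O(t))W_1$. This proves (a)–(e) for $\ell=2$. The test (4.5) reads $1\le3-2m+O(t)$, so the second step is serious.

From now on, assume (a)–(e) for some $\ell<N$.

*Step 5: One update.* Suppose that $\ell$ is inner, and let $\epsilon=\operatorname{sign}\tilde z_\ell$. The first coordinate $Y_z$ of $Y$ equals $\tilde z_\ell$ after a null step and $2\tilde z_\ell-z_\ell$ after a serious step. In both cases $-0.04\eta_\ell\le\epsilon Y_z\le4.04\eta_\ell$. The new linearization of $h$ is $\epsilon z$, so

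$$d(Y)=\epsilon Y_z+b_\ell+O(t\eta_\ell),\qquad\|\nabla d\|^2=1+O(t).$$

Formula (4.3) gives

$$0<\lambda_\ell\le6\eta_\ell,\qquad(b_{\ell+1},q_{\ell+1})=(1-\lambda_\ell)(b_\ell,q_\ell),\qquad\epsilon\tilde z_{\ell+1}=-b_{\ell+1}+O(t\eta_\ell).\tag{4.6}$$

Suppose next that $\ell$ is outer, and hence null. Let $\xi=\tilde w_\ell/W_\ell$. The new linearization of $h$ is $(2\tilde w_\ell w-\tilde w_\ell^2)/t$, so

$$d(Y)=(\xi^2+\beta_\ell+O(t))\eta_\ell,\qquad\|\nabla d\|^2=\frac{4\xi^2\eta_\ell}t(1+O(t)).$$

Thus $\lambda_\ell=t(\xi^2+\beta_\ell)/(4\xi^2)+O(t^2)\in[t/4,t/2]$, and $b_{\ell+1}=b_\ell+\lambda_\ell(\xi^2-\beta_\ell)\eta_\ell$. We obtain

$$1+\frac t8\le\frac{b_{\ell+1}}{b_\ell}\le1+\frac t2,\qquad\frac{\tilde w_{\ell+1}}{W_\ell}=\chi(\xi)+O(\rho+t),\qquad\tilde z_{\ell+1}=\tilde z_\ell+O(t\eta_\ell).\tag{4.7}$$

An outer iteration is preceded by an inner one, to which (4.6) applies. In both cases, therefore, $|\tilde z_{\ell+1}|=b_{\ell+1}+O(t\eta_{\ell+1})$. This proves (c) and (e) for $\ell+1$, and Step 2 then gives (a).

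*Step 6: Proof of* (b). Let $j$ be inner with $3\le j\le\ell$, and let $i$ be the last serious step before $j$. By (c), the test (4.5) becomes

$$\beta_j-1\le\vartheta(\beta_i-1)+O(\sqrt t),\qquad\vartheta=\frac{1-m}{1+m}<1.$$

Consequently,

$$\beta_j\le1+\vartheta\rho+O(\sqrt t)\ \text{ if }j\text{ is serious},\qquad\beta_j\ge1-\vartheta\rho-O(\sqrt t)\ \text{ if }j\text{ is null}.$$

Both bounds hold for $j=2$.

Let $j\le\ell$ be the last serious step. From $j$ to $\ell+1$, the quantity $\eta$ changes at most once and $b$ increases at most once. Hence $\beta_{\ell+1}\le\beta_j(1+O(t))$.

Now let $j\le\ell$ be the last inner null step, or $j=2$ if there is none. Among $j,\dots,\ell$ there are at most four consecutive inner iterations. Each inner iteration multiplies $b$ by at least $1-O(t^2)$, and each outer iteration multiplies it by at least $1+t/8$. Since $(1+t/8)(1-O(t^2))^4\ge1$ and $\eta$ does not increase, we get $\beta_{\ell+1}\ge\beta_j(1-O(t^2))$.

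Together these estimates give $|\beta_{\ell+1}-1|\le\vartheta\rho+O(\sqrt t)\le\rho$.

*Step 7: Proof of* (d). Let $i$ be the first iteration of the round containing $\ell$. We treat the case $(\omega,v)=(w_i,q_i)/W_i\in\mathcal U$; the other sign is identical because $\chi$ is odd. By (4.6), inner iterations preserve the ratio $q/b$. In view of (b), we have $q_j=q_i(1+O(\rho+t))$ for $i\le j\le\ell$, and also for $j=\ell+1$ if $\ell$ is inner. If $k$ serious steps of the round precede such an iteration $j$, then

$$\frac{w_j}{W_j}=\omega-kv+O(\rho+t),\qquad\frac{\tilde w_j}{W_j}=\omega-(k+1)v+O(\rho+t).\tag{4.8}$$

Suppose that $\ell$ is inner, and take $j=\ell+1$. By (4.4), this iteration is inner if $k\le2$ and outer if $k=3$. In the latter case the left side of (4.5) is at least $1.56\eta_j$, while the right side is at most $(1+\rho+O(\sqrt t))\eta_j$. So the step is null, as required.

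Suppose that $\ell$ is outer. Then $w_{\ell+1}=w_\ell$ and $q_{\ell+1}=w_\ell-\tilde w_{\ell+1}$. By (4.7), and (4.8) with $j=\ell$ and $k=3$,

$$-(w_{\ell+1},q_{\ell+1})/W_{\ell+1}=\Phi(\omega,v)+O(\rho+t).$$

Since $\Phi(\mathcal U)$ is a compact subset of $\operatorname{int}\mathcal U$, this point lies in $\mathcal U$ when $\rho$ and $t$ are small. By (4.4), iteration $\ell+1$ is inner, and it starts a new round. The induction is complete.

*Step 8: Counting.* Let $2\le i\le j\le N$, and let $k$ be the number of outer iterations among $i,\dots,j-1$. By (4.6), (4.7), and (b),

$$(1+t/8)^k(1-6\eta_i)^{j-i}\le b_j/b_i\le2.$$

Hence $k=O(t^{-1})\big(1+(j-i)s_i^2\big)$. By (d), there are at most $3(k+1)$ serious steps in $[i,j]$. The case $i=1$ follows because the first step is null. As $t$ depends only on $m$, the proof is complete. ∎

It remains to fit the slope $s$ to the given weights.

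**THEOREM 4.2.** *Let $m\in(0,1)$ and $\mu>0$, and let $\{\sigma_\ell\}$ be positive and nonincreasing with $\sum\sigma_\ell^3<+\infty$. There are nonnegative convex functions $f_1,f_2$ on $\mathbb R^3$ and a starting point such that:*

(i) *$f_1$ is Lipschitz, and $f_2$ is a maximum of four convex functions with Lipschitz gradients;*

(ii) *$S_1=\{(0,0,1)\}$;*

(iii) *Algorithm* 2.1 *with the two-cut bundle and $\mu_\ell\equiv\mu$ calls the oracle only at points where both functions are differentiable, and $x^\ell\to(0,0,0)$.*

*Proof.* Multiplying $f_1$, $f_2$, and $\mu$ by the same positive number does not change the iterates, so we may take $\mu=1$. Let $t$ and $C_*$ be given by Proposition 4.1. For $i\ge0$, set

$$t_i=2^{-i}t,\qquad\Lambda_i=t_i\big(t^{-4}+2+2C_*(1+T_{i+1}t_i^2)\big),\qquad U_i=-\sum_{k\ge i}\Lambda_k.$$

The series converges by (4.1), and $U_i$ increases to $0$. Let $s(U_i)=t_i$ and interpolate linearly. Put $s=t$ on $(-\infty,U_0]$ and $s=0$ on $[0,\infty)$. This function is nonincreasing and $t^4$-Lipschitz. Use the data (4.2) with

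$$\psi(u)=\int_u^\infty s,\qquad u_1=U_0,\qquad\gamma=\frac{t^2}{2\sigma_1}.$$

We claim that $\gamma\sigma_\ell\le ts_\ell$ for all $\ell$. This is true for $\ell=1$. Suppose that it holds for $\ell\le N$, and choose $i\ge0$ with $2^{-i-1}\sigma_1<\sigma_{N+1}\le2^{-i}\sigma_1$. Then $N+1\le T_{i+1}$. It suffices to prove $u_{N+1}\le U_{i+1}$, since this gives $ts_{N+1}\ge2^{-i-1}t^2\ge\gamma\sigma_{N+1}$.

We may assume that $u_{N+1}>U_i$. Let $j$ be the first index with $u_j\ge U_i$. The map $u\mapsto u+2s(u)$ is increasing, so $u_j\le U_i+2t_i$. By Proposition 4.1, at most $C_*(1+T_{i+1}t_i^2)$ of the iterations $j,\dots,N$ are serious, and each advances $u$ by at most $2t_i$. Thus $u_{N+1}\le U_i+\Lambda_i=U_{i+1}$, which proves the claim.

In particular, $u_\ell<0$ and $\tilde u_\ell\le u_\ell+2s(u_\ell)<0$ for every $\ell$. The run is therefore unchanged if we replace $f_1$ by $\gamma|u-1|$. The function $h$ is nonnegative and vanishes only at the origin. Hence $S_2=\{(0,0)\}\times[0,\infty)$, and (i) and (ii) hold.

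By Propositions 3.1 and 3.2, $\{x^\ell\}$ is bounded and its accumulation points lie in $S_2$. Since $u_\ell<0$, the sequence converges to the origin. Finally, Steps 3 and 4 of the preceding proof show that exactly one smooth piece of $f_2$ is active at each oracle call. ∎

We can now state the criterion.

**COROLLARY 4.3.** *Fix $n\ge3$, $m\in(0,1)$, $\mu>0$, and a positive nonincreasing sequence $\sigma_\ell\to0$. For Algorithm* 2.1 *with the two-cut bundle and $\mu_\ell\equiv\mu$, the following are equivalent:*

(i) *$\operatorname{dist}(x^\ell,S_1)\to0$ from every starting point, for every problem* (1.1) *on $\mathbb R^n$ that satisfies* (A1) *and in which the subgradients of $f_1$ grow at most linearly;*

(ii) *$\sum\sigma_\ell^3=+\infty$.*

*Proof.* Combine Theorems 3.3 and 4.2. If $n>3$, add to $f_2$ the squares of the remaining coordinates and start these coordinates at zero. ∎

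Proposition 4.1 also applies to ordinary minimization. Take $\gamma=0$, $u_1=-3$, and $s(u)=\varepsilon\min\{1,\max\{-u,0\}\}$ with $0<\varepsilon\le t^4$. All iterates and a minimizer lie in a fixed ball, on which the Lipschitz constant of $f_2$ is bounded in terms of $m$. We have $f_2-\min f_2>\varepsilon$ wherever $u\le-2$. Reaching an $\varepsilon$-optimal center in $N$ iterations thus requires $1/(2\varepsilon)\le C_*(1+N\varepsilon^2)$. For small $\varepsilon$ this gives $N\ge c\,\varepsilon^{-3}$, matching the order of the bound in [9] in dimension three.

Our last result shows that in infinite dimension no amount of memory removes the cube. It uses the maximum of the coordinates, a standard device in lower bounds [14]. Let $\mathcal H$ be the space of square-summable real sequences. Algorithm 2.1 makes sense without change in $\mathbb R\times\mathcal H$.

**THEOREM 4.4.** *Fix $m$, $\hat\mu$, $\bar\mu$, and a positive nonincreasing sequence with $\sum\sigma_\ell^3<+\infty$. There are $U,R>0$ and a subgradient oracle for the functions*

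$$f_1(u,z)=|u-U|,\qquad f_2(u,z)=\max\Big\{\sup_iz_i,\ \|(u,z)\|-R\Big\}$$

*on $\mathbb R\times\mathcal H$ with the following properties. Assumption* (A1) *holds and $f_1^*=0$. Every run of Algorithm* 2.1 *that starts at the origin and obeys* (2.2) *has $f_1(x^\ell)\ge1$ for all $\ell$, whatever the choices in Step* 3.

*Proof.* First use $f_1=-u$ and $f_2=\sup_iz_i$, which is nonnegative on $\mathcal H$. At a finitely supported $z\le0$ we have $f_2=0$. There, let the oracle return the coordinate vector of the first vanishing coordinate of $z$.

Write $x^\ell=(u_\ell,z^\ell)$. By induction, $\hat g^\ell=(-\sigma_\ell,\lambda^\ell)$, where $\lambda^\ell$ is a probability vector supported on the first $\ell$ coordinates, and $f_2$ vanishes at all centers and trial points. Also $\hat\varepsilon_\ell=-\langle\lambda^\ell,z^\ell\rangle$. At a serious step $m\delta_\ell\le\sigma_\ell^2/\mu_\ell$, and so

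$$\|z^{\ell+1}\|^2-\|z^\ell\|^2=\frac2{\mu_\ell}\Big(\hat\varepsilon_\ell+\frac{\|\lambda^\ell\|^2}{2\mu_\ell}\Big)\le\frac{2\sigma_\ell^2}{m\hat\mu^2}.\tag{4.9}$$

Consider the iterations with $2^{-i-1}\sigma_1<\sigma_\ell\le2^{-i}\sigma_1$, and let $k_i$ of them be serious. Let $z'$ and $z''$ be the $z$-components of the center before and after these iterations. The vector $z''-z'$ has at most $T_{i+1}$ nonzero coordinates, whose absolute values add up to at least $k_i/\bar\mu$. Both $z'$ and $z''-z'$ are nonpositive. Hence

$$\frac{k_i^2}{\bar\mu^2T_{i+1}}\le\|z''-z'\|^2\le\|z''\|^2-\|z'\|^2\le\frac{2k_i4^{-i}\sigma_1^2}{m\hat\mu^2}.$$

Thus $k_i\le C4^{-i}T_{i+1}$. By (4.1),

$$\sum_{\ell\in\mathcal D}\sigma_\ell\le\sigma_1\sum_{i\ge0}2^{-i}k_i\le\Sigma,$$

where the finite number $\Sigma$ does not depend on the run.

Every trial point therefore has $u\le(\Sigma+\sigma_1)/\hat\mu$. By (4.9), the norms of the trial points are also bounded independently of the run. Take $U=1+(\Sigma+\sigma_1)/\hat\mu$, and take $R>U$ exceeding all these norms. The functions in the statement then produce the same runs. The point $(U,0)$ is a solution, and the assertions follow. ∎

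The proofs of Propositions 3.1 and 3.2 use finite dimensionality only to bound the centers and to obtain Lipschitz constants. They remain valid in Hilbert space if $f_1$ and $f_2$ are Lipschitz, $f_2$ is coercive, and (A1) holds. The example of Theorem 4.4 belongs to this class. On this class, and for every bundle management rule, (1.3) is therefore necessary and sufficient to guarantee $\liminf f_1(x^\ell)\le f_1^*$.

## 5. Concluding remarks

The bilevel bundle method need not wait for a serious step before changing its weight. Under (2.2), (A1), and (A2), it is enough that the cubes of the weights be nonsummable. This condition is exact for the two-cut bundle with a constant proximal parameter in every dimension $n\ge3$, and it remains necessary with unlimited memory in infinite dimension. Slow control is recovered when the lower level is a finite maximum of smooth functions and the bundle keeps as many recent cuts as there are pieces.

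We have not determined the exact condition in dimensions one and two, or for larger bundles on general convex problems of a fixed dimension. Nor have we shown that (3.4) is necessary for $0<\nu<1$. The counterexamples concern the classical test (2.1) and do not cover bundle methods with other acceptance rules, such as that of [11].
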